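# STOPPING BOUNDS FOR MARKOV RENEWAL PROGRAMS WITH SMALL INTEREST RATES

Claude

*Autonomous unpublished manuscript*

**1. Introduction.** A policy for a Markov renewal program is *optimal* in the sense of Blackwell [3] if it maximizes the discounted income $v(s)$ at every sufficiently small interest rate $s$. Denardo [7] expands

$$v(s)=s^{-1}V_{-1}+V_0+sV_1+\cdots$$

and seeks such a policy by maximizing the coefficients in turn. This produces shrinking sets of policies $\Delta_{-1}\supset\Delta_0\supset\cdots$. For $N$ states and unit or exponential transition times he proves, sharpening Miller and Veinott [19], that $\Delta_{N-1}$ is already the set of optimal policies. He also observes that arbitrary data admit no such bound, and that his general procedure cannot recognize a permanent tie.

Dekker and Hordijk [6] carried the expansion to denumerable state spaces. Recent work on how far to pursue it, or how small to take the interest rate, concerns discrete time [1], [8], [9]. This paper asks what replaces $N-1$ when the transition times are drawn from a given catalog of laws and the probabilities and rewards are arbitrary. All laws are assumed to have transforms analytic at the origin. As in Denardo's two special cases, each decision has one law and pays a lump sum at transition. Section 4 ends by relaxing the latter assumption.

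Theorem 1 determines exactly which finite catalogs retain a linear bound. If every two of the transforms are algebraically dependent, the expansion must be taken, in the worst case, to order $dN+O(1)$, for an explicit integer $d$. Otherwise order at least $N^2/4-O(N)$ is needed. No intermediate growth occurs. Example 1 shows that, with two suitable laws, the required order can exceed any prescribed function of $N$ infinitely often.

Theorem 2 gives explicit stopping bounds for fixed durations, gamma laws, phase-type laws and their convolutions. The required order is $N^2/4+O(N)$ for two incommensurable durations, and also for exponential laws together with one fixed duration. When the number of distinct laws of these standard types is bounded and the data are rational, an optimal policy can be computed in polynomial time. Theorem 3 gives a cubic bound, independent of the number of laws, whenever their moments are algebraically independent. This is the typical case.

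Section 5 treats fixed durations with no limit on their number. There we fall short of determining the required order: our bounds are quadratic from below and exponential from above. We do identify the obstacle. By Theorem 4, a polynomial upper bound would imply that the permanent has no constant-free arithmetic circuits of polynomial size. By Theorem 5, finding one optimal policy, with durations written in binary, is at least as hard as testing whether a symbolic determinant vanishes identically. The same theorem gives a randomized procedure that knows when to stop.

**2. The model.** A *law* is a probability distribution $F$ on $[0,\infty)$ that has positive mean and whose Laplace–Stieltjes transform $f$ is analytic at $s=0$. A *catalog* is a nonempty set $\mathcal F$ of laws. A *fixed duration* $\tau>0$ is the law with transform $e^{-\tau s}$.

A *program over $\mathcal F$* has states $1,\dots,N$ and finite decision sets $D_i$. Decision $k\in D_i$ has a law $F_i^k\in\mathcal F$, a probability vector $p_i^k$ and a real reward $r_i^k$. In the notation of [7],

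$$Q_{ij}^k(x)=p_{ij}^kF_i^k(x),\qquad R_i^k(x)=r_i^kF_i^k(x).\tag{1}$$

It is convenient to work with $z=1/f$. This function satisfies $z(0)=1$, $z'(0)>0$, and $z(s)>1$ for $s>0$.

A *policy* $\delta$ selects one decision per state. Let $P^\delta$ and $r^\delta$ be its transition matrix and reward vector, and let $Z^\delta$ be the diagonal matrix of its functions $z$. Its return satisfies

$$(Z^\delta-P^\delta)v^\delta=r^\delta.\tag{2}$$

For $s>0$ the matrix in (2) is strictly diagonally dominant, and its determinant is positive. Its inverse is nonnegative, has positive diagonal, and is $O(1/s)$ as $s\to0+$.

For a function $h$ meromorphic at the origin, let $\operatorname{ord}h$ be the least exponent in its Laurent series, with $\operatorname{ord}0=\infty$. The order of a vector is the least order of a component. Thus $\operatorname{ord}v^\delta\ge-1$.

For each $s>0$ some policy maximizes all components of $v^\delta(s)$; see Jewell [13]. A nonzero meromorphic function has constant sign just to the right of the origin. Hence the set $\Delta_{\rm opt}$ of optimal policies is nonempty.

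Let $\Delta_{-2}$ contain all policies, and let $\Delta_n$ contain those members of $\Delta_{n-1}$ that maximize the coefficient vector $V_n$. If $\delta$ is optimal, induction on $n$ gives

$$\Delta_n=\{\eta:\operatorname{ord}(v^\delta-v^\eta)>n\}.\tag{3}$$

The *index* $\iota$ of the program is the least $n\ge-1$ for which $\Delta_n=\Delta_{\rm opt}$. Unless every policy is optimal, it is the largest value of $\operatorname{ord}(v^\delta-v^\eta)$ over nonoptimal $\eta$.

Let $\nu_{\mathcal F}(N)$ be the supremum of the index over all programs over $\mathcal F$ with at most $N$ states. This is the best stopping bound that depends only on $N$ and the catalog.

**3. Policy comparison.** Fix a policy $\delta$ and drop its superscript. Let $z_1,\dots,z_N$ be the diagonal entries of $Z$. A decision at state $i$, with data $(\bar z,\bar p,\bar r)$, has the *test quantity*

$$t=\bar r+\bar pv-\bar zv_i.$$

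With $e_i$ the $i$th unit row vector, put

$$H=\det\begin{pmatrix}Z-P&r\\ \bar ze_i-\bar p&\bar r\end{pmatrix}=t\,\det(Z-P).\tag{4}$$

In discrete time these are essentially the comparison polynomials of [1]. All our upper bounds rest on

**LEMMA 1.** *Each determinant* (4) *is a linear combination of the products $u_1\cdots u_N$, where $u_i\in\{1,z_i,\bar z\}$ and $u_j\in\{1,z_j\}$ for $j\ne i$. Its coefficients lie in a field of transcendence degree at most $N(N+1)$ over $\mathbb Q$. If some policy is not optimal, then some nonzero determinant* (4) *satisfies*

$$\iota\le\operatorname{ord}H-1.$$

PROOF. Expansion by columns gives the first assertion. The coefficients are integer polynomials in $N+1$ rewards and $N+1$ probability vectors, and each vector has $N-1$ free entries. This gives the second.

Now take $\delta$ optimal and $\eta$ with $\operatorname{ord}(v^\delta-v^\eta)=\iota$. The vector of test quantities of the decisions of $\eta$ is

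$$r^\eta+P^\eta v^\delta-Z^\eta v^\delta=(Z^\eta-P^\eta)(v^\eta-v^\delta).\tag{5}$$

It is nonzero and has order at least $\iota$. Choose a nonzero component $t$. The function $\det(Z-P)$ is nonzero and vanishes at the origin, so (4) completes the proof. □

In the discrete-time and exponential cases, $H$ is a polynomial of degree at most $N$ in $e^s$ or in $s$. Lemma 1 then returns Denardo's bound $N-1$.

*Prescribing the difference of two returns.* For lower bounds we must produce signed combinations of returns with nonnegative probabilities. Let $W$ be a finite-dimensional real space of functions analytic at the origin. Say that $W$ is *carried by $m$ states* if there is an $m$-state program over $\mathcal F$, with one decision per state, such that every element of $W$ near zero is a convex combination of the components of its return.

**LEMMA 2.** *Let $W$ be carried by $m$ states, and let $f$ be the transform of a law in $\mathcal F$. If $h=\sum_{l=1}^af^lh_l$ is nonzero, with every $h_l\in W$, then $\nu_{\mathcal F}(m+a)\ge\operatorname{ord}h$.*

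PROOF. For small $\varepsilon>0$ there are probability distributions $\pi_0,\pi_1,\dots,\pi_a$ on the carrying states whose mean returns are $0,\,2\varepsilon h_1,\dots,2^a\varepsilon h_a$, respectively.

Add states $1,\dots,a$, each with transform $f$ and no reward. With probability $\frac12$, the successor of state $l$ is drawn from $\pi_l$. Otherwise it is $l+1$ when $l<a$, and is drawn from $\pi_0$ when $l=a$. With $v_{a+1}=0$ we have

$$v_l=f\,(2^{l-1}\varepsilon h_l+\tfrac12v_{l+1}),$$

so $v_1=\varepsilon h$.

Give state 1 a second decision, with no reward and with successor drawn from $\pi_0$. No transition enters state 1. The returns of the two policies therefore differ only there, and by $\varepsilon h$. Hence the index is $\operatorname{ord}h$. □

One carried space is used repeatedly. Let $g$ be a transform from the catalog. Arrange states $0,\dots,b$ in the cycle $b\to b-1\to\cdots\to0\to b$, each with transform $g$. Pay $1$ at state 1, pay $-1$ at state 0, and pay nothing elsewhere. With $\Phi=1+g+\cdots+g^b$, substitution in (2) verifies that the returns are

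$$w_j=g^j/\Phi\quad(1\le j\le b),\qquad w_0=-(w_1+\cdots+w_b).\tag{6}$$

The uniform distribution has mean return zero, and its perturbations yield a neighborhood of zero in the span of $w_1,\dots,w_b$. This span is thus carried by $b+1$ states.

**4. Stopping bounds.** Let $K$ be the field generated over $\mathbb R$ by the transforms in the catalog. Transforms are nonconstant, so $K$ has transcendence degree at least one. The degree is one exactly when every two transforms satisfy a nontrivial polynomial relation.

**THEOREM 1.** *Let $\mathcal F$ be finite.*

(i) *Suppose $K$ has transcendence degree one. Let $d$ be the largest of the degrees $[K:\mathbb R(f)]$, taken over the transforms in the catalog. Then there is a constant $c$, depending only on $\mathcal F$, such that*

$$dN-c\le\nu_{\mathcal F}(N)\le d(N+1)-1.$$

(ii) *Otherwise, $\nu_{\mathcal F}(N)\ge\lfloor(N-1)^2/4\rfloor-1$ for every $N\ge3$.*

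PROOF. Both lower bounds use the same count. An $n$-dimensional space of functions analytic at the origin contains a nonzero element of order at least $n-1$, because this imposes only $n-1$ linear conditions.

In case (ii), choose algebraically independent transforms $f$ and $g$. The functions $f^lg^j/\Phi$, for $1\le l\le a$ and $1\le j\le b$, are linearly independent. Lemma 2 and (6) give

$$\nu_{\mathcal F}(a+b+1)\ge ab-1.$$

Take $a+b=N-1$ with $a$ and $b$ as nearly equal as possible.

In case (i), $K$ is an algebraic function field of one variable. We use the standard fact that the zero divisor and the pole divisor of a nonconstant $u\in K$ both have degree $[K:\mathbb R(u)]$ ([21], Theorem 1.4.11).

The function $\operatorname{ord}$ is a discrete valuation of $K$, trivial on $\mathbb R$. It is normalized, since $\operatorname{ord}(z-1)=1$. Hence $\operatorname{ord}H$ is at most the degree of the pole divisor of $H$. By Lemma 1, that divisor is bounded by the sum of the pole divisors of $z_1,\dots,z_N,\bar z$, each of degree at most $d$. This proves the upper bound.

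For the lower bound, choose $f$ with $[K:\mathbb R(f)]=d$. The monomials in the transforms span $K$ over $\mathbb R(f)$, so $d$ of them form a basis $w_1,\dots,w_d$. After multiplying by $f$, we may assume that each has positive degree.

Introduce an absorbing state with no reward. For each $j$ and each sign, add a path of states leading to it, whose transforms are the factors of $w_j$ and whose only reward is $\pm1$ on the last step. The first state of this path has return $\pm w_j$. So the real span of the $w_j$ is carried by some number $m$ of states that depends only on $\mathcal F$.

The $ad$ functions $f^lw_j$, with $1\le l\le a$, are linearly independent over $\mathbb R$. Lemma 2 gives $\nu_{\mathcal F}(m+a)\ge ad-1$. □

For instance, an exponential law together with an Erlang law of $d$ phases gives $dN+O(1)$. The durations $1$ and $1+\varepsilon$ fall under (ii) for every irrational $\varepsilon>0$, however small. The device of obtaining $ab$ coefficients from about $a+b$ states is akin to the polynomial evaluation scheme of Paterson and Stockmeyer [20].

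No upper bound covers all of case (ii), even for two laws.

**EXAMPLE 1** (arbitrarily fast growth). Let $1\le n_1<n_2<\cdots$ be integers. Put $f=e^{-s}$ and

$$g=\frac f{2-f}+f\sum_{j\ge1}16^{-n_j}(1-f)^{n_j}.$$

The coefficient of $f^{l+1}$ in $g$ differs from $2^{-l-1}$ by at most $\sum_{n\ge\max(l,1)}8^{-n}$, which is less than $2^{-l-1}$. Also $g(0)=1$. Thus $g$ is the transform of a law on the positive integers with a geometrically bounded tail.

The function

$$(2-f)g-f-f(2-f)\sum_{i\le j}16^{-n_i}(1-f)^{n_i}$$

has order $n_{j+1}$. It is a polynomial of degree $n_j+2$ in $f$ and degree one in $g$. Multiply it by $fg/\Phi$, and apply Lemma 2 and (6) with $a=n_j+3$ and $b=2$. For the catalog of these two laws,

$$\nu_{\mathcal F}(n_j+6)\ge n_{j+1}\quad\text{for every }j.\qquad\square$$

*Standard laws.* Fixed durations, gamma laws, phase-type laws and their finite convolutions all have transforms with rational logarithmic derivatives. This property suffices for an explicit bound.

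**THEOREM 2.** *Suppose $\mathcal F$ has $\kappa$ members, each satisfying $z'/z=A/B$. Here $B$ is a polynomial common to the catalog, $B(0)\ne0$, and the polynomials $A$ and $B$ have degree at most $\gamma$. Then*

$$\nu_{\mathcal F}(N)\le m-2+\gamma\,\frac{m(m-1)}2,\qquad m=\min\left\{\binom{N+\kappa}{\kappa},\ 3\cdot2^{N-1}\right\}.$$

*For fixed durations one may take $\gamma=0$, whatever their lengths.*

PROOF. Take the nonzero $H$ of Lemma 1. At most $m$ distinct products occur in it. Write $H=\sum_{j=1}^nc_jy_j$, where $n\le m$, the $y_j$ are linearly independent products, and $c_1\ne0$.

Each $y_j$ satisfies $y_j(0)=1$ and $y_j'=A_jy_j/B$, with $\deg A_j\le\gamma$. Its $l$th derivative is $A_{jl}y_j/B^l$, where $A_{j0}=1$ and

$$A_{j,l+1}=BA_{jl}'-lB'A_{jl}+A_jA_{jl}.$$

Hence $\deg A_{jl}\le l\gamma$. The Wronskian of $y_1,\dots,y_n$ equals

$$y_1\cdots y_n\,B^{-n(n-1)/2}\det(A_{jl}).$$

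It is nonzero because the $y_j$ are analytic and independent. Its order is therefore at most $\gamma n(n-1)/2$.

Replacing $y_1$ by $H$ multiplies the Wronskian by $c_1$. Every entry of the new column has order at least $\operatorname{ord}H-(n-1)$. So $\operatorname{ord}H\le n-1+\gamma n(n-1)/2$, and Lemma 1 applies. □

This use of Wronskians follows Voorhoeve and van der Poorten [24] and Kayal and Saha [15]. In the simplest cases a direct count matches Theorem 1(ii).

**COROLLARY 1.** *Let $\mathcal F$ consist either of two fixed durations with irrational ratio, or of one fixed duration and any nonempty set of exponential laws. For $N\ge3$,*

$$\lfloor(N-1)^2/4\rfloor-1\le\nu_{\mathcal F}(N)\le\lfloor(N+3)^2/4\rfloor-2.$$

PROOF. The catalog contains two algebraically independent transforms, which gives the lower bound.

Put $x=e^{\tau s}$ for the first duration. Put $y=e^{\tau's}$ for the second duration, or $y=s$ in the exponential case. Suppose $a$ of the functions $z_1,\dots,z_N,\bar z$ equal $x$, and let $b=N+1-a$.

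Then $H$ is a combination of the $x^iy^j$ with $0\le i\le a$ and $0\le j\le b$. It therefore satisfies a homogeneous linear differential equation with constant coefficients, of order $(a+1)(b+1)\le\lfloor(N+3)^2/4\rfloor$. A nonzero solution vanishes to order less than that of the equation. Apply Lemma 1. □

*Typical laws.* The exponent in Theorem 2 grows with the number of laws. For most catalogs there is a bound with no such dependence. It holds even when the probabilities and rewards are chosen with full knowledge of the laws.

**THEOREM 3.** *Suppose the moments $\int x^n\,dF(x)$, for $n\ge1$ and $F\in\mathcal F$, are algebraically independent over $\mathbb Q$. Then, whatever the size of $\mathcal F$,*

$$\nu_{\mathcal F}(N)<N^3+N^2+N.$$

PROOF. Take the nonzero $H$ of Lemma 1. Let $y_1,\dots,y_\kappa$ be the distinct functions among $z_1,\dots,z_N,\bar z$. Then $H=G(y_1,\dots,y_\kappa)$ for a nonzero polynomial $G$ of degree at most $N$. The coefficients of $G$ lie in a field $E\subset\mathbb R$ of transcendence degree at most $T=N(N+1)$.

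The first $n$ nonconstant Taylor coefficients of $y_j$ generate the same field as the first $n$ moments of its law. So all these coefficients, for all $j$, are algebraically independent.

We show by induction on $e$ that every nonzero polynomial $G$ over $E$ of degree at most $e$ satisfies

$$\operatorname{ord}G(y_1,\dots,y_\kappa)\le e(T+1).\tag{7}$$

This is clear for constant $G$. Otherwise we may suppose that the partial derivative $G_1$ in the first variable is nonzero.

Let $E_0$ be the field generated by the coefficients of $y_2,\dots,y_\kappa$, and let $E_1$ be generated by $E_0$ and $E$. The coefficients of $s,\dots,s^{T+1}$ in $y_1$ are algebraically independent over $E_0$, whereas $E_1$ has transcendence degree at most $T$ over $E_0$. Hence one of these coefficients, say $\theta$, is transcendental over $E_1$.

Extend $\theta$ to a transcendence basis of $\mathbb R$ over $E_1$. Derivations extend through algebraic extensions in characteristic zero. So there is a derivation $\partial$ of the field $\mathbb R$ that vanishes on $E_1$ and has $\partial\theta=1$.

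Let $\partial$ act on formal power series coefficient by coefficient. It is again a derivation, and it cannot lower the order of a series. It annihilates $y_2,\dots,y_\kappa$ and the coefficients of $G$, while $\operatorname{ord}\partial y_1\le T+1$. Therefore

$$\operatorname{ord}G(y)\le\operatorname{ord}\partial[G(y)]=\operatorname{ord}\,[G_1(y)\,\partial y_1]\le(e-1)(T+1)+T+1.$$

This proves (7). Take $e=N$ and apply Lemma 1. □

The hypothesis holds for all $\kappa$-tuples of distributions on $[0,1]$ outside a meager set in the weak topology. To see this, consider a nonzero rational polynomial in finitely many moments. Its zero set is closed. If it vanished near one tuple, it would vanish along every line segment from that tuple, and hence at all tuples. That is impossible, since the attainable moment vectors have nonempty interior. There are only countably many such polynomials.

The principle that few parameters can satisfy only few generic conditions appears, for evaluation points, in Heintz and Schnorr [10]. For typical catalogs with at least two laws, Theorems 1 and 3 place $\nu_{\mathcal F}$ between quadratic and cubic growth.

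*Computation.* Call a program *explicit* if its laws are of the standard types listed before Theorem 2, and all its probabilities, rewards and parameters are rational and written in binary.

**COROLLARY 2.** *For an explicit program, a member of $\Delta_n$ can be computed in time polynomial in $n$ and the input length. For each fixed $\kappa$, an optimal policy of an explicit program with at most $\kappa$ distinct laws can be computed in polynomial time.*

PROOF. Replace each $z$ by its Taylor polynomial $\tilde z$ of degree $n+2$. For explicit laws this polynomial is computable in polynomial time. Put $\tilde v^\delta=(\tilde Z^\delta-P^\delta)^{-1}r^\delta$. Then

$$v^\delta-\tilde v^\delta=(Z^\delta-P^\delta)^{-1}(\tilde Z^\delta-Z^\delta)\tilde v^\delta=O(s^{n+1}).\tag{8}$$

We now use the small-discount method of [2] and [9]. By Cramer's rule, each $\tilde v_i^\delta-\tilde v_i^\eta$ is a ratio of integer polynomials. Their degrees and coefficient lengths are polynomially bounded, uniformly in $i$, $\delta$ and $\eta$. Cauchy's root bound supplies a rational $s_0>0$ of polynomial length such that none of the nonzero polynomials among these, and no $\tilde z-1$, has a root in $(0,s_0]$.

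At $s_0$ the truncated model is a discounted decision problem with rational discount factors $1/\tilde z(s_0)<1$. Linear programming finds a policy $\delta$ that is best for it. By the choice of $s_0$, we have $\tilde v^\delta\ge\tilde v^\eta$ on $(0,s_0]$ for every $\eta$.

Take $\eta$ optimal for the original program. Then (8) gives $0\le v^\eta-v^\delta\le O(s^{n+1})$, so $\delta\in\Delta_n$ by (3).

For the second assertion, take $n$ from Theorem 2. There $m\le(N+1)^\kappa$, and $\gamma$ is at most proportional to the input length. □

*More general kernels.* Suppose (1) is dropped, and each $Q_{ij}^k$ and $R_i^k$ is only required to be a linear combination of $\kappa$ given laws and the unit mass at zero. As in [7], exclude ergodic chains of instantaneous transitions.

In (4) and (5), replace $Z-P$ by $I-q(s)$ and the rewards by their transforms, and treat the last row of (4) likewise. Then $H$ is a polynomial of degree at most $N+1$ in the $\kappa$ transforms, and it depends on at most $(\kappa+1)(N+1)^2$ real parameters. The same proofs give an $O(N)$ bound in Theorem 1(i), Theorem 2 with $m=\binom{N+1+\kappa}{\kappa}$, and an $O(\kappa N^3)$ bound in Theorem 3. The lower bounds persist because the class of programs has grown. So the criterion for a linear bound is unchanged.

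**5. The case of fixed durations.** Write $\nu_{\rm fix}$ for $\nu_{\mathcal F}$ when $\mathcal F$ contains all fixed durations. Theorems 1 and 2 give, for $N\ge3$,

$$\lfloor(N-1)^2/4\rfloor-1\le\nu_{\rm fix}(N)\le3\cdot2^{N-1}-2.$$

We now relate this gap to algebraic complexity.

*Branching programs.* A *branching program* is a directed acyclic graph with labeled edges, a source and a distinct sink. It computes the sum, over all paths from source to sink, of the product of the labels on the path. Call it *exponential* if every label has the form $ce^{-\tau s}$, with $c$ real and $\tau\ge0$. Let $\mu(L)$ be the largest order of a nonzero function computed by an exponential branching program with at most $L$ edges.

**LEMMA 3.** *Let an exponential branching program with $L$ edges compute $h$. There is a program with fixed durations, at most $2L+2$ states and two policies, whose returns differ at only one state, and there by $c_0e^{-\tau_0s}h(s)$ with $c_0>0$. If the constants $c$ are rational and the $\tau$ are integers, the program has rational data and integer durations, and it can be constructed in polynomial time.*

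PROOF. We may assume that every vertex lies on a path from source to sink. Number the vertices $0,\dots,\ell$ so that edges increase the number. Then $0$ is the source and $\ell$ is the sink.

Put $\varepsilon=1/(1+\sum_e|c_e|)$, and multiply the label of each edge from $i$ to $j$ by $(\varepsilon e^{-s})^{j-i}$. This multiplies $h$ by $\varepsilon^\ell e^{-\ell s}$. The new labels, still written $c_ee^{-\tau_es}$, have $\tau_e>0$ and $\sum_e|c_e|\le1$. Let $h_j$ be the new sum over paths from $j$ to the sink, with $h_\ell=1$.

Introduce an absorbing state with duration 1 and no reward. For each edge $e$ and sign $\sigma$, introduce a state $(e,\sigma)$ with duration $\tau_e$. Let $j$ be the head of $e$.

If $j$ is the sink, this state pays $\sigma$ and leads to the absorbing state. Otherwise it pays nothing and leads to $(e',\sigma\operatorname{sgn}c_{e'})$ with probability $|c_{e'}|$, for each edge $e'$ leaving $j$ with $c_{e'}\ne0$. The remaining probability goes to the absorbing state. Backward induction shows that the return from $(e,\sigma)$ is $\sigma e^{-\tau_es}h_j$.

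Finally add an initial state with duration 1 and no reward. One of its decisions leads to the absorbing state. The other follows the rule just given, with $j=0$ and $\sigma=1$. The two returns there are $0$ and $\varepsilon^\ell e^{-(\ell+1)s}h$. □

We also use the fact that an $n\times n$ determinant has a branching program with $O(n^4)$ edges, constructible in polynomial time, whose labels are matrix entries or $\pm1$ [18]. An arithmetic circuit is *constant-free* if it starts from the variables and $1$ and uses only addition, subtraction and multiplication.

**THEOREM 4.** (i) *For an absolute constant $C$,*

$$\mu(L)\le\nu_{\rm fix}(2L+2),\qquad\nu_{\rm fix}(N)\le\mu(CN^4).$$

*In particular, $\nu_{\rm fix}$ is polynomially bounded if and only if $\mu$ is.*

(ii) *If $\nu_{\rm fix}$ is polynomially bounded, the permanent has no constant-free arithmetic circuits of polynomial size.*

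PROOF. Lemma 3 gives the first inequality. For the second, divide each row of (4) by the function $z$ occurring in it. This preserves the order of $H$ and turns each entry into a sum of at most two exponential labels. Apply [18] and Lemma 1.

For (ii) we use three known results.

(a) If the permanent has constant-free circuits of polynomial size, then every language in the counting hierarchy has Boolean circuits of polynomial size [5], [22]. Integer sequences definable in that hierarchy are closed under iterated products and integer division [5]. In particular, the $l$th binary digit $\beta_n(j,l)$ of $\binom{2^n-1}{j}$ is computable in the hierarchy from the $n$-bit numbers $j$ and $l$.

(b) Suppose a family of multilinear polynomials has coefficients 0 and 1, computed from the exponent vectors by Boolean circuits of polynomial size. Then its members are permanents of matrices of polynomial size whose entries are variables or rational constants. This is Valiant's criterion together with his completeness theorem; see [4].

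(c) A polynomial of degree $n$ with a circuit of size $S$ has a branching program of size $(nS)^{O(\log n)}$ [23].

Suppose the permanent has constant-free circuits of polynomial size. Write $j_u$ and $l_u$ for the binary digits of $j$ and $l$. By (a), (b) and (c), the polynomial

$$\sum_{0\le j,l<2^n}\beta_n(j,l)\prod_{u=0}^{n-1}X_u^{j_u}Y_u^{l_u}$$

has a branching program of size $n^{O(\log n)}$.

Substitute $Y_u=2^{2^u}$, $X_0=-e^{-s}$, and $X_u=e^{-2^us}$ for $u\ge1$. The result is an exponential branching program for $(1-e^{-s})^{2^n-1}$. Thus $\mu(n^{O(\log n)})\ge2^n-1$, so neither $\mu$ nor $\nu_{\rm fix}$ is polynomially bounded. □

The passage from zeros of univariate polynomials to the permanent is due to Bürgisser [5] and Koiran [17]. Hrubeš [11] considered multiple zeros in this connection. What Theorem 4 adds is that the stopping problem contains the whole multiplicity problem for branching programs, despite the positivity of probabilities. The recent counterexample [25] to Koiran's real $\tau$-conjecture produces many distinct real roots. We know of no corresponding construction with one root of high multiplicity.

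*Computation.* In *symbolic determinant testing*, one is given a square matrix of affine forms with integer coefficients and must decide whether its determinant is the zero polynomial. Kabanets and Impagliazzo [14] showed that a deterministic polynomial algorithm for this problem would imply Boolean or arithmetic circuit lower bounds. Identity testing was linked to the equivalence of reward automata by Kiefer et al. [16]. Part (i) below shows that the difficulty arises even when ties may be broken arbitrarily.

**THEOREM 5.** *Consider programs with integer durations and rational probabilities and rewards, all written in binary.*

(i) *Symbolic determinant testing can be done in deterministic polynomial time with a subroutine that returns one optimal policy. Only programs with two policies are needed.*

(ii) *There is a randomized algorithm that always stops in time polynomial in the input length and the index $\iota$, and that returns an optimal policy with probability at least $3/4$. It is not given $\iota$.*

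PROOF. (i) Let the matrix be $n\times n$, with variables $X_1,\dots,X_m$. For a polynomial $G$ of degree at most $n$, let $G^*(s)$ result from the substitution $X_u=e^{-(n+1)^us}$. Distinct monomials become distinct exponentials, so $G^*$ vanishes on an interval only if $G=0$.

Let $G_1$ and $G_2$ be determinants obtained from the matrix by fixing some variables at values in $\{0,\dots,n\}$. Joining branching programs in series and in parallel gives one of polynomial size for $(G_1^*)^2-(G_2^*)^2$. Apply Lemma 3 and call the subroutine.

The policy returned identifies one of $G_1^*$, $G_2^*$ that is at least as large as the other in absolute value for all small $s$. Retain the corresponding polynomial. If either polynomial is nonzero, so is the one retained.

A nonzero polynomial of degree at most $n$ stays nonzero under at least one of the substitutions $X_1=0,\dots,n$. With $n$ comparisons we can therefore fix $X_1$ while preserving nonvanishing. Do the same for the other variables in turn. After $mn$ calls there remains an integer matrix, which is nonsingular exactly when the original determinant is nonzero.

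(ii) By (5) and the positivity properties of the inverse in (2), a policy $\delta$ is optimal if and only if all its test quantities are nonpositive for small $s$. Equivalently, each of its determinants (4) is zero or has a negative leading coefficient.

Suppose $\delta$ is optimal and a decision at state $i$ has test quantity $t\ne0$. Let $\eta$ differ from $\delta$ only by using that decision. By (5), $\eta$ is not optimal and $\operatorname{ord}(v^\eta-v^\delta)\ge\operatorname{ord}t-1$. Hence $\operatorname{ord}t\le\iota+1$. Also $\operatorname{ord}\det(Z-P)\le N$, because the inverse matrix is $O(1/s)$. Therefore

$$\operatorname{ord}H\le\iota+N+1.\tag{9}$$

At stage $n=0,1,\dots$, compute some $\delta\in\Delta_n$ by Corollary 2. Each of its determinants $H$ is a polynomial in $e^s$ with a circuit of polynomial size, obtained from repeated squaring and [18]. Such a circuit can be tested for vanishing in randomized polynomial time, and the test can err only by calling a nonzero polynomial zero [12]. Repeat the tests so that the total error probability at stage $n$ is at most $2^{-n-3}$.

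Expand each $H$ reported nonzero through order $n+N+1$. Stop and return $\delta$ if each of these expansions has a nonzero term and its first such term is negative.

By (9), the algorithm stops no later than stage $\max(\iota,0)$. It can return a nonoptimal policy only if some test errs, and this has probability at most $1/4$. □
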